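# Optimal jump detection in generalized error-in-variables regression with a small error of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response from an exponential family has a mean that is Lipschitz apart from one jump. The predictor is observed with a small, independent, centered error whose variance is at most $\sigma^2$ and whose distribution is unknown. Kang, Gong, Gao and Qiu (2015) located the jump to within order $\sigma+n^{-1/2}$, up to logarithmic factors. We find the minimax rate when the jump magnitude exceeds a small fixed constant and the design density is bounded and, near the jump, bounded away from zero with modulus of continuity $\omega$. For binary responses the rate is $n^{-1}+(\sigma^2/n)^{1/3}+\sigma\omega(\sigma)+\sigma^{4/3}$. For every other exponential family with known scale parameter, the last term disappears. We also treat errors with higher moments, give almost sure rates for a detector that does not use $\sigma$, and find the rate for the jump magnitude, exactly for binary responses and up to an arbitrarily small power of $n$ otherwise.

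## 1. Introduction

This paper concerns a problem that Kang, Gong, Gao and Qiu (2015) met in Australian tax records. A tax surcharge makes the probability of holding private health insurance jump at an unknown income. The released incomes are perturbed to protect privacy, and the law of the perturbation is withheld. Those authors proposed a kernel jump detector with bandwidth $h_n$ and showed that its error is $O(h_n)$ almost surely. Their bandwidth must be at least of the order of the error standard deviation $\sigma_n$, and of larger order than $n^{-1/2}(\log n)^{3/2}$. It is natural to ask whether the jump can be located to within a vanishing fraction of $\sigma_n$, and what the best accuracy is.

For an exactly observed predictor, see Korostelev (1987), Müller (1992) and Qiu (2005); the optimal rate is then $n^{-1}$. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) obtained optimal rates for a jump seen through a known convolution. Kang et al. (2019) allowed an unknown error distribution and proved consistency of a jump-preserving curve estimator. Yanagi (2014), Pei and Shen (2017) and Mori (2017) studied mismeasured regression discontinuity designs, in which the cutoff is known. Small-error approximations for smooth functions are developed in Chesher (1991), Delaigle (2008) and Evdokimov and Zeleneev (2024). We know of no earlier minimax result for an unknown jump location under an unknown error distribution.

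Our detectors estimate how many observations in a window have their true predictor to the left of the jump, and return the observed predictor of that rank. Turning an estimated fraction into an edge position is an idea from image processing [Tabatabai and Mitchell (1984)]. It is useful here because a centered error carries almost equally many observations across the jump in each direction. For nonbinary responses we sharpen the count by using the overdispersion of mixtures [cf. Shaked (1980), Lindsay (1989)]. For a piecewise Lipschitz mean and a small error, and under the design conditions of Section 3, we prove matching upper and lower bounds for the jump location in every exponential family with known scale parameter.

Section 2 defines the detectors, Section 3 states their properties, and Section 4 lists some open points. All proofs are in the Appendix.

## 2. Proposed methodology

We observe i.i.d. copies $(W_i,Y_i)$, $1\le i\le n$, of a pair generated as follows.

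(i) The latent predictor $X$ has an unknown density $f_X$ on $[0,1]$. Given $X=x$, the response $Y$ has density or mass function
$$\exp\{[y\theta(x)-b(\theta(x))]/a(\phi)+c(y,\phi)\}.$$
The family is nondegenerate, $\phi$ is fixed, and $\theta(x)$ stays in a compact interval interior to the natural parameter space.

(ii) $W=X+\varepsilon$, where $\varepsilon$ is independent of $(X,Y)$ and has an unknown distribution.

Write $Q_v$ for the member of the family with mean $v$, and $V$ for the compact interval of means allowed in (i). The function $m(x)=E(Y\mid X=x)$ jumps at $s$ by $d=m(s+)-m(s-)$. For an interval $I$, put
$$N_n(I)=\frac1n\sum_i 1\{W_i\in I\},\qquad G_n(I)=\frac1n\sum_iY_i1\{W_i\in I\}.$$
Ratios with zero denominator are set to zero, and ties are broken measurably.

**A preliminary location.** Following Kang et al. (2015), we compare neighborhoods one step away from a point $x$. With $I_-=(x-2u,x-u]$ and $I_+=(x+u,x+2u]$, define
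$$T_u(x)=u^{-2}\,|G_n(I_+)N_n(I_-)-G_n(I_-)N_n(I_+)|.$$
Given a bandwidth $h$, let $u_k=2^kh$, and let $k_0\ge0$ be the first index with $u_{k_0}\ge n^{-1/2}$. Let $t_{k_0}$ maximize $T_{u_{k_0}}$ over $u_{k_0}\mathbb Z\cap[0,1]$. For $k=k_0-1,\dots,0$, let $t_k$ maximize $T_{u_k}$ over the points of $u_k\mathbb Z$ within $7u_k$ of $t_{k+1}$. Set $t(h)=t_0$.

**The first detector.** For a window $J=(t-4h,t+4h]$ and a real number $\pi$, define
$$S(J,\pi)=\inf\{x\in J:N_n((t-4h,x])\ge\pi\},\qquad \inf\emptyset=t+4h.$$
Take $t=t(h)$, $J_-=(t-5h,t-4h]$ and $J_+=(t+4h,t+5h]$. Let $\hat m_\pm$ be the projection of $G_n(J_\pm)/N_n(J_\pm)$ onto $V$, and put
$$\hat d(h)=\hat m_+-\hat m_-,\qquad \hat\pi=\frac{\hat m_+N_n(J)-G_n(J)}{\hat d(h)},\qquad \hat s(h)=S(J,\hat\pi).\tag{2.1}$$
Here $\hat\pi$ estimates $P(X\le s,W\in J)$.

The bandwidth can be selected by the method of Lepski (1990). For a constant $K$, let
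$$\mathcal H=\{2^kK\log n/n:k\ge0\}\cap(0,1/K],\qquad \lambda(h)=K\big(h^2+\sqrt{h\log n/n}\big).$$
Let $\hat h$ be the smallest $h\in\mathcal H$ such that $|\hat s(h)-\hat s(h')|\le\lambda(h')$ for all larger $h'\in\mathcal H$.

**The second detector.** Call the family *binary* if its support has two points. Suppose that it is known and not binary. Then $\kappa(v)=\int y^2\,dQ_v(y)$ is strictly convex (Lemma 5). Put $\Gamma(v)=(v,\kappa(v))$ and
$$\psi(y,w)=y^2-\kappa(w)-\kappa'(w)(y-w),\qquad D(v,w)=\int\psi(y,w)\,dQ_v(y).$$
On the set $\mathcal A=\{v^\pm\in V,\ |v^+-v^-|\ge d_0/2,\ q^\pm\in[0,1/4]\}$, where $d_0$ is a lower bound for $|d|$, define
$$\Lambda(v^-,v^+,q^-,q^+)=\big((1-q^-)\Gamma(v^-)+q^-\Gamma(v^+),\ (1-q^+)\Gamma(v^+)+q^+\Gamma(v^-)\big).$$

Split the sample into three parts of size $\lfloor n/3\rfloor$. Choose $\ell>0$ and $h=M\ell$, with $M\ge2$ an integer.

- From the first part compute $t=t(\ell)$. Divide $J=(t-4h,t+4h]$ into the bins $I_j^-=(t-j\ell,t-(j-1)\ell]$ and $I_j^+=(t+(j-1)\ell,t+j\ell]$, $1\le j\le4M$.
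- From the second part, for each $j\ge5$, compute the averages of $(Y,Y^2)$ in $I_j^-$ and in $I_j^+$. Fit $\Lambda$ to these four numbers by least squares over $\mathcal A$, obtaining $\hat v_j^\pm$. For $j\le4$ set $\hat v_j^\pm=\hat v_5^\pm$.
- In the third part let $Z=0$ if $W\notin J$, and otherwise
$$Z=\frac{\psi(Y,\hat v_j^+)}{D(\hat v_j^-,\hat v_j^+)}\quad\text{if }W\in I_j^+,\qquad Z=1-\frac{\psi(Y,\hat v_j^-)}{D(\hat v_j^+,\hat v_j^-)}\quad\text{if }W\in I_j^-.$$

With the average $\bar Z$ and the function $S$ both computed from the third part, set
$$\check s=S(J,\bar Z),\qquad \check d=\hat v_5^+-\hat v_5^-.\tag{2.2}$$
For an observation that has not crossed the jump, an error in the estimated level affects the mean of $Z$ only quadratically. This is the source of the gain over (2.1).

## 3. Statistical properties

Fix the family, $V$, and constants $B\ge4$, $0<r_0\le1/8$, $0<d_0\le|V|$ and $p\in[2,\infty)$. Fix a bounded, nondecreasing, concave function $\omega:(0,\infty)\to(0,\infty)$. Let $\mathcal P(\sigma)$ be the class of models (i)–(ii) satisfying these conditions:

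1. $m$ is $B$-Lipschitz on $[0,s]$ and on $(s,1]$, and $|d|\ge d_0$.
2. $f_X\le B$. The interval $[s-r_0,s+r_0]$ lies in $[0,1]$, and on it $f_X\ge1/B$ and $|f_X(x)-f_X(x')|\le\omega(|x-x'|)$ for $x\ne x'$.
3. $E\varepsilon=0$ and $E|\varepsilon|^p\le\sigma^p$.

A model (i)–(ii) that meets the hypotheses of Theorem 1 of Kang et al. (2015) belongs to such a class, with $p=2$, $\sigma=\sigma_n$ and $\omega(0+)=0$. Put $\gamma=(p-1)/(2p-1)$ and
$$r(n,\sigma)=n^{-1}+\sigma(n\sigma)^{-\gamma}+\sigma\omega(\sigma).$$
For $p=2$ the middle term is $(\sigma^2/n)^{1/3}$.

**Theorem 1.** *Suppose that the $n$th sample comes from a member of $\mathcal P(\sigma_n)$ and that $\sigma_n\to0$. Let $K$ be sufficiently large, depending only on the quantities fixed above.*

*(i) If $K\max(\sigma_n,\log n/n)\le h_n\le1/K$, then almost surely*
$$|\hat d(h_n)-d|=O(\delta_n),\qquad |\hat s(h_n)-s|=O\big(h_n\delta_n+\sigma_n\omega(\sigma_n)\big),$$
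*where $\delta_n=h_n+(\sigma_n/h_n)^p+\sqrt{\log n/(nh_n)}$.*

*(ii) With the bandwidth $\hat h$, which does not use $\sigma_n$, almost surely*
$$|\hat s(\hat h)-s|=O\big(r(n/\log n,\sigma_n)+\sigma_n^{2p/(p+1)}\big).$$

Take $p=2$ and $\omega(0+)=0$. The bound in (ii) is then $o(\sigma_n)+O(\log n/n)$. It is therefore $o(h_n)$ for every bandwidth sequence allowed by Kang et al. (2015). For the magnitude, their bound is $(\sigma_n/h_n)^{2/3}+h_n+(\log n)^{1+\eta}/(n^{1/2}h_n)$ with $\eta>1/2$, which is at best of order $\sigma_n^{2/5}+n^{-1/4}$. Part (i) with the best bandwidth gives $\sigma_n^{2/3}+(\log n/n)^{1/3}$.

For optimality, let
$$\mathcal R_s=\inf_{\tilde s}\sup_{\mathcal P(\sigma)}E|\tilde s-s|,\qquad \mathcal R_d=\inf_{\tilde d}\sup_{\mathcal P(\sigma)}E|\tilde d-d|.$$
The infima run over all estimators, which may use $\sigma$ and the quantities fixed above.

**Theorem 2.** *Let $d_0\le d_*$, where $d_*>0$ depends only on the family and $V$. There are $n_0$ and $\sigma_0>0$ such that the following hold for all $n\ge n_0$ and $0<\sigma\le\sigma_0$, with constants independent of $n$ and $\sigma$.*

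*(i) If the family is binary, then*
$$\mathcal R_s\asymp r(n,\sigma)+\sigma^{2p/(p+1)},\qquad \mathcal R_d\asymp n^{-1/3}+\sigma^{p/(p+1)}.$$

*(ii) If the family is not binary, then for every $\eta>0$*
$$\mathcal R_s\asymp r(n,\sigma),\qquad c_\eta\,(n^{-1/3}+\sigma n^{-\eta})\le\mathcal R_d\le C(n^{-1/3}+\sigma).$$

*The upper bounds do not need $d_0\le d_*$. They are attained by (2.1) in case (i) and by (2.2) in case (ii), with bandwidths depending on $n$ and $\sigma$. For $p=2$, the lower bounds remain true if $\varepsilon$ must have variance exactly $\sigma^2$ and a continuous positive density, and $f_X$ must be continuous and positive on $(0,1)$.*

As an illustration, let $p=2$, let $f_X$ be Lipschitz near $s$, and let $\sigma=n^{-\alpha}$. The table gives the exponent $e$ in the location rate $n^{-e}$.

| | Kang et al. (2015), up to logarithms | Minimax, binary | Minimax, nonbinary |
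|---|---|---|---|
| $0<\alpha\le1/4$ | $\alpha$ | $4\alpha/3$ | $2\alpha$ |
| $1/4\le\alpha\le1/2$ | $\alpha$ | $4\alpha/3$ | $(1+2\alpha)/3$ |
| $1/2\le\alpha\le1$ | $1/2$ | $(1+2\alpha)/3$ | $(1+2\alpha)/3$ |
| $\alpha\ge1$ | $1/2$ | $1$ | $1$ |

The terms $\sigma\omega(\sigma)$ and $\sigma^{2p/(p+1)}$ come from pairs of models with the same observable law. In particular, $\sigma_n\to0$ is necessary for uniformly consistent estimation of $s$ over these classes.

## 4. Concluding remarks

Under conditions 1–3, a jump can be located well inside the zone blurred by a small measurement error, provided that the design density is continuous and the zone contains many observations. Several questions remain. For nonbinary families, our bounds for the magnitude differ by a factor of up to $n^\eta$. The second detector uses $\phi$ and $\sigma$, and we have not shown that it can be made adaptive. The lower bounds use designs that are small near the ends of $[0,1]$, so known sharp edges might permit faster rates. Finally, we have made no numerical study, and the constant $K$ would need calibration in practice.

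## Appendix: Proofs

Extend $m$ to $\mathbb R$ by its values at $0$ and $1$, and let $N=EN_n$ and $G=EG_n$. We take $K$ large, and then $n$ large and $\sigma$ small. Call $h$ *admissible* if $K\max(\sigma,1/n)\le h\le1/K$. Positive constants $c,C$ may change from line to line. In the lemmas they do not depend on $K$.

### A.1. Auxiliary results

Conditioning on $\varepsilon$ gives, for $g\ge0$,
$$E[g(\varepsilon)1\{W\in I\}]\le B|I|\,Eg(\varepsilon),\qquad N(I)\ge\frac{|I|}{2B}\ \text{ if } I\subset[s-r_0/2,s+r_0/2].\tag{A.1}$$
The laws $Q_v$, $v\in V$, have a uniform exponential moment, so $E[|Y|^k1\{W\in I\}]\le k!\,C^k|I|$. By Bernstein's inequality, if $I$ is fixed, $|I|\le8u$ and $1\le z\le nu$, then with probability at least $1-4e^{-z}$,
$$|N_n(I)-N(I)|+|G_n(I)-G(I)|\le C\sqrt{uz/n}.\tag{A.2}$$
Suppose that $I$ has length $u\ge\sigma$ and distance at least $u/2$ from $s$, and let $w\in I$. On $\{W\in I\}$ we have $|m(X)-m(w)|\le B(u+|\varepsilon|)+|V|1\{|\varepsilon|\ge u/2\}$. Hence
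$$|G(I)-m(w)N(I)|\le Cu\{u+(\sigma/u)^p\}.\tag{A.3}$$

The first lemma is a low-smoothness form of the small-error approximation of Chesher (1991).

**Lemma 1.** *There is a unique $s^*$ with $P(W\le s^*)=P(X\le s)$, and $|s^*-s|\le C\sigma\omega(\sigma)$.*

*Proof.* Condition 2 gives $|f_X(x)-f_X(s)|\le C\omega(|x-s|)$ for all real $x\ne s$. Concavity gives $\omega(u)\le(1+u/\sigma)\omega(\sigma)$. Let $F$ be the distribution function of $X$. Since $E\varepsilon=0$,
$$|P(W\le s)-F(s)|=\big|E[F(s-\varepsilon)-F(s)+\varepsilon f_X(s)]\big|\le CE[|\varepsilon|\,\omega(|\varepsilon|)]\le C\sigma\omega(\sigma).$$
Now use the lower bound in (A.1). ∎

As $\omega$ is bounded, $|s^*-s|<h$ for every admissible $h$.

**Lemma 2.** *Let $h$ be admissible and $t=t(h)$. For $y\ge3h$,*
$$P(|t-s|>y)\le Ce^{-cny}+Ce^{-c\sqrt n}.$$
*Consequently $\mathcal E=\{|t-s|>3h\}$ satisfies $P(\mathcal E)\le C/(nh)$ and $E[|t-s|1_{\mathcal E}]\le C/n$.*

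*Proof.* Let $u=u_k$, and let $\bar T_u$ be $T_u$ with $N,G$ in place of $N_n,G_n$. By (A.1) and (A.3), for $w_\pm\in I_\pm$,
$$\bar T_u(x)=u^{-2}N(I_+)N(I_-)\,|m(w_+)-m(w_-)|+O\big(u+(\sigma/u)^p\big)$$
whenever $|x-s|\le u/2$ or $|x-s|\ge3u$. Put $c_0=d_0/(16B^2)$. For large $K$ and $n$, we get $\bar T_u(x)\ge3c_0$ in the first case and $\bar T_u(x)\le c_0$ in the second.

Call a level $k<k_0$ good if $|T_{u_k}-\bar T_{u_k}|<c_0$ at all its grid points within $13u_k$ of $s$. Call level $k_0$ good if this holds at all its grid points in $[0,1]$. Apply (A.2) with $z$ a small multiple of $nu_k$. The failure probabilities are at most $Ce^{-cnu_k}$ and $C\sqrt n\,e^{-c\sqrt n}$, respectively.

If level $k_0$ is good, then $|t_{k_0}-s|\le3u_{k_0}$. If $|t_{k+1}-s|\le3u_{k+1}$, the search set at level $k$ contains a grid point within $u_k/2$ of $s$ and lies within $13u_k$ of $s$. If level $k$ is also good, then $|t_k-s|\le3u_k$. Thus $|t-s|\le3h$ when all levels are good. When the highest bad level is $k<k_0$,
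$$|t-s|\le13u_k+7\sum_{j<k}u_j\le20u_k.$$
Summing over the levels with $20u_k>y$ proves the tail bound. The other assertions follow by integration, since $t$ is bounded. ∎

**Lemma 3.** *There is a random variable $\rho\ge0$, with $P(\rho>z/n)\le Ce^{-cz}$ for $z\ge1$, that has the following property. Let $h$ be admissible and $|t-s|\le3h$. Put $J=(t-4h,t+4h]$, $J^*=(t-4h,s^*]$ and $\pi_J=P(X\le s,W\in J)$. Then for every real $\pi$,*
$$|S(J,\pi)-s^*|\le\rho+C\big\{|\pi-\pi_J|+|N_n(J^*)-N(J^*)|+\sigma^ph^{1-p}\big\}.$$

*Proof.* Let $\rho$ be the supremum of those $y\in(0,r_0/4]$ for which
$$\min\{N_n((s^*-y,s^*]),\,N_n((s^*,s^*+y])\}<y/(8B),$$
with $\sup\emptyset=0$. If $\rho>z/n$, then for some $y'=2^kz/n\le r_0/4$ with $k\ge0$, one of the two intervals of length $y'$ has empirical mass below $y'/(4B)$. By (A.1) this is at most half its expected mass. Chernoff's inequality gives $P(\rho>z/n)\le2\sum_ke^{-c2^kz}\le Ce^{-cz}$.

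Write $S=S(J,\pi)$ and $\Delta=|\pi-N_n(J^*)|$. If $S>s^*+y$, then $N_n((s^*,s^*+y])\le\Delta$. If $S<s^*-y$, then $N_n((s^*-y,s^*])\le\Delta$. Since $|S-s^*|\le8h\le r_0/4$, it follows that $|S-s^*|\le\max(\rho,8B\Delta)$.

Finally, the definition of $s^*$ gives
$$\pi_J-N(J^*)=P(X>s,\,W\le t-4h)-P(X\le s,\,W>t+4h).$$
Each of these events implies $|\varepsilon|\ge h$ and $|X-s|\le|\varepsilon|$. Its probability is therefore at most $2BE[|\varepsilon|1\{|\varepsilon|\ge h\}]\le2B\sigma^ph^{1-p}$. ∎

**Lemma 4.** *Let $h$ be admissible, $z\ge1$ and $\delta=h+(\sigma/h)^p+\sqrt{z/(nh)}$. Then*
$$P\big(|t(h)-s|\le3h,\ \ |\hat d(h)-d|+h^{-1}|\hat s(h)-s^*|>C\delta\big)\le Ce^{-z}.$$

*Proof.* When $|t(h)-s|\le3h$, the sum in the display is at most $2|V|+8$. We may therefore assume that $\delta$ is below a small constant, so that $z\le nh$.

At most seven values $t\in h\mathbb Z$ satisfy $|t-s|\le3h$. Outside an event of probability $Ce^{-z}$, (A.2) holds with $u=h$ for $J,J^*,J_-,J_+$ at each of them, and $\rho\le Cz/n\le Ch\delta$. Then $N_n(J_\pm)\ge h/(4B)$, and (A.3) gives $|\hat m_\pm-m(s\pm)|\le C\delta$. Hence $|\hat d-d|\le C\delta$ and $|\hat d|\ge d_0/2$.

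Next, $|m(s+)-m(X)-d1\{X\le s\}|\le B|X-s|$, and $|X-s|\le7h+|\varepsilon|$ when $W\in J$. By (A.1),
$$m(s+)N(J)-G(J)=d\pi_J+O(h^2).$$
Since $\pi_J\le N(J)\le8Bh$, we obtain $\hat d\hat\pi=\hat d\pi_J+O(h\delta)$. Thus $|\hat\pi-\pi_J|\le Ch\delta$, and Lemma 3 completes the proof. ∎

### A.2. Proof of Theorem 1

Take $z=3\log n$ in Lemma 4 and combine it with Lemma 2. For each admissible $h\ge K\log n/n$, with probability at least $1-Cn^{-3}$,
$$|\hat d(h)-d|+h^{-1}|\hat s(h)-s^*|\le C\big\{h+(\sigma/h)^p+\sqrt{\log n/(nh)}\big\}.\tag{A.4}$$
Lemma 1 and the Borel–Cantelli lemma give (i).

Define
$$h_1=\sigma(n\sigma)^{1/(2p-1)},\qquad h_2=\sigma^{p/(p+1)},\qquad H=H(n,\sigma)=\max\{1/n,\min(h_1,h_2)\}.$$
Then $\sigma^ph_1^{1-p}=\sqrt{h_1/n}=\sigma(n\sigma)^{-\gamma}$ and $\sigma^ph_2^{1-p}=h_2^2$. Considering $n\sigma\le1$ and $n\sigma>1$ separately shows that $H\ge\sigma$. Moreover,
$$\sigma^ph^{1-p}\le h^2+\sqrt{h/n}\ \ \text{ for } h\ge H,\qquad H^2+\sqrt{H/n}\le C\{r(n,\sigma)+\sigma^{2p/(p+1)}\}.\tag{A.5}$$

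Let $h_0$ be the smallest element of $\mathcal H$ that is at least $KH(n/\log n,\sigma_n)$. It exists for large $n$ and is at most twice that number. Use (A.4), and (A.5) with $n/\log n$ in place of $n$. If $K$ is large, then with probability $1-O(n^{-2})$,
$$|\hat s(h)-s^*|\le\lambda(h)/2\quad\text{for all }h\in\mathcal H\text{ with }h\ge h_0.$$
On this event $h_0$ satisfies the selection rule, so $\hat h\le h_0$ and $|\hat s(\hat h)-s^*|\le2\lambda(h_0)$. Now (A.5), Lemma 1 and the Borel–Cantelli lemma give (ii). ∎

### A.3. Proof of the upper bounds in Theorem 2

Integrate Lemma 4 over $z$. On $\mathcal E$ use Lemma 2 and $|\hat s-t|\le4h$. For admissible $h$ this yields
$$E|\hat d-d|\le C\{h+(\sigma/h)^p+(nh)^{-1/2}\},$$
$$E|\hat s-s|\le C\{h^2+\sigma^ph^{1-p}+\sqrt{h/n}+\sigma\omega(\sigma)\}.$$
Choose $h=K(n^{-1/3}+h_2)$ in the first bound and $h=KH$ in the second. This proves the upper bounds in (i). For (ii) we need two more lemmas.

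**Lemma 5.** *If the family is not binary, then $\kappa''>0$, so that $D(v,w)\asymp(v-w)^2$ on $V^2$. Also $|x-x'|\le C|\Lambda(x)-\Lambda(x')|$ for $x,x'\in\mathcal A$.*

*Proof.* Let $\mu_k$ be the central moments of $Q_v$. The derivatives of $v,\mu_2,\mu_3$ with respect to $\theta/a(\phi)$ are $\mu_2,\mu_3,\mu_4-3\mu_2^2$. Let $\xi=(Y-v)/\sqrt{\mu_2}$ with $Y\sim Q_v$. Since $\kappa=v^2+\mu_2$,
$$\kappa''(v)=E\xi^4-(E\xi^3)^2-1=E\big(\xi^2-\xi E\xi^3-1\big)^2.$$
This is positive when the support has at least three points, which is Pearson's inequality for skewness and kurtosis. As $D(v,w)=\kappa(v)-\kappa(w)-\kappa'(w)(v-w)$, the first claim follows.

The two planar components of $\Lambda$ differ by $(1-q^--q^+)\{\Gamma(v^+)-\Gamma(v^-)\}\ne0$. The line through them meets the strictly convex curve $\Gamma$ only at $\Gamma(v^-)$ and $\Gamma(v^+)$, and the direction of the difference tells which is which. The weights $q^\pm$ are then determined, so $\Lambda$ is injective.

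Suppose that the derivative of $\Lambda$ annihilates $(\dot v^-,\dot v^+,\dot q^-,\dot q^+)$. Let $\mathbf n$ be a unit normal to that line, and put $z^\pm=\langle\mathbf n,\Gamma'(v^\pm)\rangle\dot v^\pm$. Then
$$(1-q^-)z^-+q^-z^+=0,\qquad q^+z^-+(1-q^+)z^+=0.$$
The determinant is $1-q^--q^+>0$, so $z^\pm=0$. A chord of a strictly convex curve is not tangent at either end. Hence $\dot v^\pm=0$, and then $\dot q^\pm=0$.

Finally, suppose that $|\Lambda(x_k)-\Lambda(x_k')|/|x_k-x_k'|\to0$, and pass to convergent subsequences in the compact set $\mathcal A$. Distinct limits contradict injectivity, and equal limits contradict the inverse function theorem. ∎

In the rest of this subsection $n$ denotes the size of each subsample, which affects only constants.

**Lemma 6.** *If the family is not binary and $\ell$ and $h=M\ell$ are admissible, then*
$$E|\check d-d|\le C\{\ell+(n\ell)^{-1/2}\},$$
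$$E|\check s-s|\le C\Big\{\ell^2+\frac h{n\ell}+\sqrt{h/n}+\sigma^ph^{1-p}+\sigma\omega(\sigma)\Big\}.$$

*Proof.* By Lemma 2, the event $|t-s|>3\ell$ contributes at most $C/(n\ell)$ and $Ch/(n\ell)$ to the two risks. Condition on a value of $t$ with $|t-s|\le3\ell$. Put $\beta=\ell+(n\ell)^{-1/2}$ and $v_j^\pm=m(t\pm\max(j,5)\ell)$. Then $|v_j^+-v_j^-|\ge d_0-8Bh\ge d_0/2$.

We claim that on $\{W\in I_j^-\cup I_j^+\}$,
$$\big|m(X)-v_j^-1\{X\le s\}-v_j^+1\{X>s\}\big|\le C(\ell+|\varepsilon|).\tag{A.6}$$
This is immediate from condition 1 if $j\le4$, or if $X$ and $W$ are on the same side of $s$. Otherwise $|\varepsilon|\ge(j-4)\ell\ge j\ell/5$. Then $X$ is within $11|\varepsilon|$ of both points $t\pm j\ell$, and (A.6) again follows.

*The fitted levels.* Let $j\ge5$. Let $q_j^\pm$ be the probability, given $W\in I_j^\pm$, that $X$ and $W$ are on opposite sides of $s$. By (A.1), $q_j^\pm\le2B^2(\sigma/\ell)^2\le1/4$. By (A.1) and (A.6), the conditional means of $(Y,Y^2)$ in the two bins differ from $\Lambda(v_j^-,v_j^+,q_j^-,q_j^+)$ by $O(\ell)$.

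Each bin count is binomial with mean at least $n\ell/(2B)$. The bin averages therefore estimate these conditional means with mean squared error $O(1/(n\ell))$. By Lemma 5, the errors $e_j=|\hat v_j^--v_j^-|+|\hat v_j^+-v_j^+|$ satisfy
$$Ee_j^2\le C\beta^2\quad\text{for all }j.\tag{A.7}$$
Taking $j=5$ proves the bound for $\check d$.

*The count.* Let $\mathcal F$ be generated by the first two subsamples. For an observation in the third, let $A=\{X\le s,W>t\}\cup\{X>s,W\le t\}$. The function $D$ is Lipschitz, $D(v,w)\asymp(v-w)^2$, and the denominators in $Z$ are bounded away from zero. Hence (A.6) gives, on $\{W\in I_j^\pm\}$,
$$|E(Z\mid X,W,\mathcal F)-1\{X\le s\}|\le C(e_j+\ell+|\varepsilon|)^2+C(e_j+\ell+|\varepsilon|)1_A.$$
On $A$ we have $|X-s|\le3\ell+|\varepsilon|$, so $P(A\mid\varepsilon)\le C(\ell+|\varepsilon|)$. The $e_j$ are independent of $(X,\varepsilon)$. Using (A.1), (A.7) and $\sigma\le\ell\le\beta$, we get
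$$E|E(Z\mid\mathcal F)-\pi_J|\le Ch\beta^2+CE[(\beta+|\varepsilon|)(\ell+|\varepsilon|)]\le C(h\beta^2+\ell\beta).$$
The right side is at most $C\{\ell^2+h/(n\ell)+\sqrt{h/n}\}$. Given $\mathcal F$, both $\bar Z$ and $N_n(J^*)$ have variance at most $Ch/n$. Since $E\rho\le C/n$, Lemmas 1 and 3 finish the proof. ∎

For the magnitude, take $\ell=K(\sigma+n^{-1/3})$ and $M=2$. For the location, take
$$h_\circ=\min\{\max(1/n,h_1),\,1/(2K)\},\qquad \ell=K\big(\sigma+\sqrt{h_\circ/n}\big),\qquad M=1+\lceil h_\circ/\ell\rceil.$$
Then $h_\circ\ge\max(\sigma,1/n)$, both $\ell$ and $h$ are admissible, and $h_\circ\le h\le(1+4K)h_\circ$. Lemma 6 bounds the risk by a constant times
$$\sigma^2+\sqrt{h_\circ/n}+\sigma^ph_\circ^{1-p}+\sigma\omega(\sigma)\le C\{r(n,\sigma)+\sigma^2\}.$$
By concavity $\sigma^2\le\sigma\omega(\sigma)/\omega(1)$. This proves the upper bounds in (ii). ∎

### A.4. Proof of the lower bounds in Theorem 2

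We use Le Cam's two-point method [Tsybakov (2009), Chapter 2]. If two models have parameters $\Delta$ apart and $n$-sample laws at total variation distance at most $3/4$, then the minimax risk is at least $c\Delta$. That distance is at most $1/2$ if the one-observation laws have squared Hellinger distance or total variation distance at most $c/n$, with $c$ small. It suffices to obtain each term of the rates separately.

Choose $v_0<v_1$ interior to $V$ and so close that both chi-squared divergences between $Q_{v_0}$ and $Q_{v_1}$ are finite. Set $d_*=(v_1-v_0)/2$. Translate $[0,1]$ to $[-1/2,1/2]$, and put
$$f_0=2\cdot1_{[-1/4,1/4]},\qquad m_0=v_01_{(-\infty,0]}+v_11_{(0,\infty)}.$$

Some constructions below have their jump at $0$ and an uncentered error with $E|\varepsilon|^p\le(\sigma/2)^p$. Replacing $(X,\varepsilon)$ by $(X+E\varepsilon,\varepsilon-E\varepsilon)$ leaves $(W,Y)$ unchanged and restores condition 3. The jump is then at $s=E\varepsilon$.

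**Step 1: the terms $n^{-1}$ and $n^{-1/3}$.** Take the design $f_0$ and $\varepsilon=0$. Moving the jump of $m_0$ by $c/n$ changes the law by $O(c/n)$ in total variation, so $\mathcal R_s\ge c/n$. Adding $(L-x)_+1\{x>0\}$ to $m_0$ changes $d$ by $L$ at squared Hellinger distance $O(L^3)$, so $\mathcal R_d\ge cn^{-1/3}$.

**Step 2: the term $\sigma\omega(\sigma)$.** Choose $\tau\in[c\sigma,2c\sigma]$, with $c$ small, such that $1/4$ is a multiple of the period of $\cos(x/\tau)$. Let $\zeta=c\,\omega(\tau)\le1/2$. Define
$$R_\pm=1\pm\zeta\tau\partial_x+\tau^2\partial_x^2,\qquad g_1(x)=2\{1-\cos(x/\tau)\}1_{[0,1/4]}(x),\qquad g_0(x)=g_1(-x).$$
Both $g_j$ have compact support and a Lipschitz derivative. Almost everywhere, $R_\pm g_0$ and $R_\pm g_1$ are the restrictions to $x\le0$ and to $x>0$ of the density
$$f_\pm(x)=f_0(x)\{1\pm\zeta\sin(x/\tau)\}.$$
On $[-1/4,1/4]$ we have $1\le f_\pm\le3$ and, by concavity of $\omega$,
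$$|f_\pm(x)-f_\pm(x')|\le4\zeta\min(1,|x-x'|/\tau)\le\omega(|x-x'|).$$

Let $\varphi$ be the centered logistic density with scale $2\tau$. Then $\tau|\varphi'|\le\varphi/2$ and $\tau^2|\varphi''|\le\varphi/4$. Thus $R_\mp\varphi$ is a density between $\varphi/2$ and $2\varphi$. It has mean $\pm\zeta\tau$ and $p$th absolute moment at most $C\tau^p\le(\sigma/2)^p$.

Let model $\pm$ have design $f_\pm$, mean function $m_0$ and error density $R_\mp\varphi$. The law of $(W,Y)$ is
$$\sum_{j=0}^1\{(R_\pm g_j)*(R_\mp\varphi)\}(w)\,dw\,Q_{v_j}(dy)=\sum_{j=0}^1\{g_j*R_+R_-\varphi\}(w)\,dw\,Q_{v_j}(dy),$$
which does not depend on the sign. After centering, the jumps are $2\zeta\tau\asymp\sigma\omega(\sigma)$ apart.

**Step 3: the term $\sigma(n\sigma)^{-\gamma}$.** If $n\sigma\le1$, this term is at most $1/n$. If $h_1>1/16$, it equals $\sigma^ph_1^{1-p}\le C\sigma^2\le C\sigma\omega(\sigma)$. We may therefore assume that $L=h_1$ satisfies $\sigma\le L\le1/16$.

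Let $q=c(\sigma/L)^p$, and let $\nu_\pm$ put mass $1-q$ at $0$ and mass $q$ at $\pm L$. Model $\pm$ has design $f_0*\nu_\mp$, mean function $m_0$ and error law $\nu_\pm$. The designs are at most $2$ and equal $2$ on $[-3/16,3/16]$, and $E|\varepsilon|^p=c\sigma^p$.

In both models $W$ has density $f_0*\nu_+*\nu_-$. The conditional laws of $Y$ given $W=w$ agree for $|w|>L$. For $0<w<L$, each is a mixture of $Q_{v_1}$ and $Q_{v_0}$ with weight at most $q$ on $Q_{v_0}$. Its chi-squared divergence from $Q_{v_1}$ is thus at most $Cq^2$. The case $-L<w<0$ is symmetric.

The squared Hellinger distance between the models is therefore at most $Cq^2L=Cc^2/n$. After centering, the jumps are $2qL=2c\,\sigma(n\sigma)^{-\gamma}$ apart. Steps 1–3 prove $\mathcal R_s\ge c\,r(n,\sigma)$ for every family.

**Step 4: the extra terms for a binary family.** Let $L=\sigma^{p/(p+1)}\le1/16$ and $q=cL$. Let $(X_0,Y)$ have design $f_0$ and mean function $m_0$. Let $\xi_+$ and $\xi_-$ be independent of each other and of $(X_0,Y)$. Each equals $0$ with probability $1-q$, and is otherwise uniform on $[0,L]$ and on $[-L,0]$, respectively. Then $E|\xi_\pm|^p\le c\sigma^p$.

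The variable $X=X_0+\xi_\mp$ has a density that is at most $2$ and equals $2$ on $[-3/16,3/16]$. Moreover,
$$E(Y\mid X=x)=E\,m_0(x-\xi_\mp).$$
This function takes values in $[v_0,v_1]$ and jumps at $0$ by $(1-q)(v_1-v_0)\ge d_0$. On each side of $0$ its Lipschitz constant is at most $(v_1-v_0)q/L\le B$. Because the family is binary, the conditional law of $Y$ given $X$ is still a member of it.

The two models $(X,\varepsilon)=(X_0+\xi_\mp,\xi_\pm)$ produce the same $(W,Y)$. After centering, their jumps are $qL\asymp\sigma^{2p/(p+1)}$ apart. Likewise, $(X_0,\xi_+)$ and $(X_0+\xi_+,0)$ produce the same $(W,Y)$, and their magnitudes differ by $q(v_1-v_0)\asymp\sigma^{p/(p+1)}$.

**Step 5: the term $\sigma n^{-\eta}$.** Fix an integer $k\ge1$ with $1/(k+1)\le\eta$. For a function $g$ on $[0,\infty)$, let $\Phi(g)$ be the vector of integrals $\int_0^\infty x^jg(x)^i\,dx$, for $0\le j\le k$ and odd $i\le k$. We first construct a compactly supported Lipschitz $g$ with $g(0)>0$ and $\Phi(g)=0$.

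We start from Prouhet's sign pattern. Let $U$ denote translation to the right by $1$, and put
$$g_*=\prod_{l=0}^k(1-U^{2^l})\,\big[\,|\sin\pi x|\,1_{[1,2]}(x)\big].$$
The translates in this sum do not overlap and have coefficients $\pm1$. An odd power of $g_*$ is therefore obtained by applying the same operator to that power of the initial bump. Each factor of the operator adds one vanishing moment, so $\Phi(g_*)=0$.

The derivative of $\Phi$ at $g_*$ in a direction $\chi\in C_c^\infty(1,2)$ has coordinates $i\int x^j\sin^{i-1}(\pi x)\chi(x)\,dx$. The functions $x^j\sin^{i-1}(\pi x)$ are linearly independent on $(1,2)$. Indeed, a linear relation extends to $\mathbb R$ by analyticity, and then the polynomial multiplying the lowest power of the sine vanishes at every integer. Hence the derivative is onto.

Apply the inverse function theorem on a finite-dimensional space of directions. For small $e>0$ it gives $\chi$ with $\Phi(g_*+\chi)=-\Phi(e(1-x)_+)$. The supports do not overlap, so $g=g_*+\chi+e(1-x)_+$ has the required properties. After multiplication by a constant, we may assume that $g$ is $1$-Lipschitz.

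Now let $\tau\le\sigma$. Take the design $f_0$, a centered normal error with variance $c\sigma^2$ and density $\varphi$, and the mean functions $m_0\pm\tau g_\tau$, where $g_\tau(x)=g(x/\tau)1\{x>0\}$. The density of $Q_v$ is a smooth function of $v$ with values in $L^1$. Expand it to order $k$ at $v_1$. The even terms cancel between the two models, so their total variation distance is at most
$$C\sum_{i\le k,\ i\text{ odd}}\tau^i\,\|g_\tau^i*\varphi\|_1+C\tau^{k+1}.$$
The moments of $g_\tau^i$ vanish up to order $k$. Taylor's formula then gives
$$\|g_\tau^i*\varphi\|_1\le C\tau^{k+2}\|\varphi^{(k+1)}\|_1\le C(\tau/\sigma)^{k+1}.$$
Take $\tau=c'\sigma n^{-1/(k+1)}$ with $c'$ small. The magnitudes differ by $2\tau g(0)$, and so $\mathcal R_d\ge c_\eta\sigma n^{-\eta}$.

**Step 6: regular densities and exact variance.** Let $p=2$, and carry out each construction with $\sigma/2$ in place of $\sigma$. Add an independent $N(0,\sigma^2/4)$ variable to both errors, which cannot increase the total variation distance. Next, with probability $n^{-2}$, replace each error by a centered normal variable whose variance brings the total variance to exactly $\sigma^2$. The errors now have continuous positive densities.

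Finally, alter each design outside $[s-r_0,s+r_0]$ by at most $n^{-2}$ in $L^1$, so that it is a density bounded by $B$ that is continuous and positive on the whole design interval. The last two changes move the $n$-sample laws by $O(1/n)$ in total variation. All the lower bounds therefore persist. ∎
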